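\documentclass[journal, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\def\conv{\otimes}
\def\maxconv{\,\overline{\otimes}\,}
\def\Dl{{d\ell}}
\def\F{{\mathcal{F}}}
\def\N{{\mathcal{N}}}
\def\U{{\mathcal{U}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{End-to-End SCED Scheduling in Tandem Networks with Constant Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one cut condition determines, up to a universal factor in the link rates, which end-to-end service curves can be guaranteed to fluid-flow traffic in a tandem of constant-rate links. The condition is necessary even for schedulers that know all future arrivals. If it holds, and the curves have an initial and a long-term rate, a causal scheduler based on SCED deadlines provides all guarantees on links that are faster by a constant factor. The constant is large, but it does not depend on the number of links, their rates, the flows, or the curves. In contrast, dividing each guarantee into per-hop service curves can require a factor $\ln H$ on $H$ links. The constant factor extends to two-dimensional meshes with dimension-order routing. For trees with $n$ nodes we obtain a factor $O(\log\log n)$.
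\end{abstract}

\section{Introduction}
\label{sec:intro}

Service Curve Earliest Deadline First (SCED) \cite{SCED} converts a set of service requirements into a scheduler. At a single link, nothing is lost in this conversion. Liebeherr \cite{Fluid} shows that preemptive fluid-flow SCED at rate $c$ guarantees service curves $S_j$ to flows with envelopes $E_j$ if and only if
\begin{equation}
\sum_j E_j\conv S_j(t)\le ct\,,\qquad \forall t\ge0\,.
\label{eq:single}
\end{equation}
When \eqref{eq:single} fails, no other scheduler can provide the guarantees either. For delay bounds, this is the exact condition for EDF \cite{LWF,GGP}. An extension to more general guarantees at one server is given in \cite{Xu}.

Applications, however, need their guarantees from end to end. Here, we know of no comparable result even for a \emph{tandem}, that is, a sequence of $H$ links where each flow traverses some consecutive links. There are two obvious ways to apply \eqref{eq:single} to a tandem. One is to test each link against the end-to-end requirements of its flows. This is necessary, but it can underestimate the required rates by a factor of about $\ln H$. The other is to divide each requirement into per-hop guarantees, which is the usual approach \cite{GGPS,SCED+,Qiu}. This is sufficient, but it can overestimate the required rates by a factor $\ln H$. Sec.~\ref{sec:examples} has an example of each kind.

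Other results on multi-hop deadlines do not close this gap. Andrews and Zhang \cite{AZ} meet arbitrary delay requirements in general packet networks, up to logarithmic factors. EDF is optimal in trees where all traffic has the same destination \cite{BTE}, whereas limits on universal packet schedulers in general networks are shown in \cite{UPS}. The constant-factor algorithms for line networks in \cite{ARSU,EMR} maximize the number of delivered packets for arrivals that are known in advance.

In this paper, we show that schedulability in a tandem is governed by the \emph{cut condition}
\begin{equation}
\sum_j E_j\conv S_j\Bigl(\sum_{e\in I_j}\tau_e\Bigr)\ \le\ \sum_{e=1}^H c_e\tau_e\,,
\qquad \forall\, \tau_1,\dots,\tau_H\ge0\,,
\label{eq:cut}
\end{equation}
where $I_j$ is the path of flow $j$ and $c_e$ is the rate of link $e$. Every scheduler needs \eqref{eq:cut}. Conversely, suppose that \eqref{eq:cut} holds and that each $E_j\conv S_j(t)/t$ converges for $t\to0$ and for $t\to\infty$. Then we construct a causal fluid-flow scheduler that provides all guarantees at rates $\kappa c_e$, where $\kappa$ is a universal constant. To our knowledge, this is the first scheduler for such tandems that is provably within a constant factor of every other scheduler. Our proof gives $\kappa=3\cdot10^7$. Thus, the result settles how the loss scales with the network, and is not a dimensioning rule.

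The scheduler computes SCED deadlines only at the ingress, using the max-plus expression from \cite{Fluid}. It divides the links into slices, such that traffic in a slice meets little higher-priority traffic on its entire path. Our main technical step shows that \eqref{eq:cut} implies the existence of such slices. A second step, shadow traffic, handles flows whose bursts recur.

We use several known ideas. Expressions of the form \eqref{eq:cut}, and the telescoping sum in our delay analysis, come from the `pay multiplexing only once' analysis \cite{BGLT,PMOO}. Grouping flows by their bottleneck rate is standard for unsplittable flows on a path \cite{BSW}. We also use a weighted form of Mirsky's argument for partial orders \cite{Mirsky}.

Sec.~\ref{sec:model} presents the model, and Sec.~\ref{sec:scheduler} describes the scheduler. In Sec.~\ref{sec:sched} we prove the schedulability result, using slices that are constructed in Sec.~\ref{sec:slices}. Sec.~\ref{sec:packet} considers packets.

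\section{Network Calculus for a Tandem}
\label{sec:model}

Let $\F_o$ be the set of non-decreasing, left-continuous functions $F:\mathbb R\to[0,\infty]$ with $F(t)=0$ for $t\le0$. The min-plus convolution is $F\conv G(t)=\inf_{0\le s\le t}\{F(s)+G(t-s)\}$. The max-plus convolution $\maxconv$ has a supremum in place of the infimum. The upper pseudo-inverse $F^\uparrow(\nu)=\sup\{t\mid F(t)\le\nu\}$ satisfies $(F\conv G)^\uparrow=F^\uparrow\maxconv G^\uparrow$ \cite{Duality}. By left-continuity,
\begin{equation}
\{\nu\ge0\mid F^\uparrow(\nu)<t\}=[0,F(t))\,.
\label{eq:inverse}
\end{equation}

The tandem has links $e=1,\dots,H$ with rates $c_e>0$ and unlimited buffers. Each flow $j$ from a finite set $\N$ traverses the links $I_j=\{l_j,\dots,r_j\}$ in this order. Its arrivals in $[0,t)$ are given by a finite-valued function $A_j\in\F_o$. The arrivals \emph{conform} to a subadditive envelope $E_j\in\F_o$ if $A_j(t+s)-A_j(t)\le E_j(s)$ for all $t$ and all $s\ge0$. An unconstrained flow has $E_j(s)=\infty$ for $s>0$.

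A \emph{schedule} consists of departure functions $D_{j,e}\in\F_o$, for $e\in I_j$, such that
\[
D_{j,e}\le D_{j,e-1}\qquad\text{and}\qquad
\sum_{j:\,e\in I_j}\bigl(D_{j,e}(t)-D_{j,e}(s)\bigr)\le c_e(t-s)\,,\quad\forall s\le t\,,
\]
where $D_{j,l_j-1}=A_j$. Flow $j$ requests a service curve $S_j\in\F_o$, that is, $D_{j,r_j}\ge A_j\conv S_j$. The flows are \emph{schedulable} if, for all conforming arrivals, some schedule satisfies all requests. This schedule may depend on future arrivals. A scheduler is \emph{causal} if it does not use them.

We call $F_j=E_j\conv S_j$ the \emph{demand} of flow $j$, and assume that it is finite-valued. Conforming arrivals satisfy $A_j=A_j\conv E_j$, and hence $A_j\conv S_j=A_j\conv F_j$. It is therefore enough to guarantee the service curve $F_j$. A demand is \emph{regular} if $F_j(t)/t$ converges for $t\downarrow0$ and for $t\to\infty$. Under \eqref{eq:cut}, this holds for all piecewise linear demands that are eventually affine or eventually have periodic increments.

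Bit $\nu\ge0$ of flow $j$ arrives at time $A_j^\uparrow(\nu)$. As in \cite{Fluid}, it receives the deadline
\begin{equation}
\Dl_j(\nu)=A_j^\uparrow\maxconv F_j^\uparrow(\nu)=(A_j\conv F_j)^\uparrow(\nu)\,,
\label{eq:deadline}
\end{equation}
which is known when the bit arrives. The next lemma is contained in the single-link analysis of \cite{Fluid}.

\begin{lemma}\label{lem:demand}
The bits of flow $j$ with a deadline before $t$ amount to $A_j\conv F_j(t)$. For $s\le t$, those among them that arrive at or after $s$ amount to at most $F_j(t-s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:inverse}, the two sets of bits are $[0,A_j\conv F_j(t))$ and $[A_j(s),A_j\conv F_j(t))$. The claim follows from $A_j\conv F_j(t)\le A_j(s)+F_j(t-s)$.
\end{proof}

For a vector $\tau=(\tau_1,\dots,\tau_H)$ and a set $I$ of links, we write $\tau(I)=\sum_{e\in I}\tau_e$ and $|\tau|=\sum_e\tau_e$.

\section{SCED with Slices}
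\label{sec:scheduler}

The parameters of the scheduler are a unit of time, an integer $M\ge0$, a rate $R_j$ for each flow, and a slicing, which is defined below. They do not depend on the arrivals, and will be chosen in Sec.~\ref{sec:sched}.

{\bf Classes:} The \emph{slack} of a bit is its deadline minus its arrival time. For $0\le k\le M$, a bit has \emph{class} $k$ if its slack lies in $[2^{k+1},2^{k+2})$. All other bits are \emph{unclassified}. The unclassified bits of flow $j$ pass through a FIFO server with rate $R_j$ at the ingress. The rate $R_j$ is reserved on all links of $I_j$, so these bits see no further delay.

{\bf Streams:} Classified traffic is handled in slots, where slot $n$ is the interval $[n,n+1)$. Bits that arrive in $[n-1,n)$ are \emph{injected} in slot $n$. For each flow $j$ and each $0\le k\le M$ there is a \emph{stream} $u=(j,k)$ with parameters
\[
I_u=I_j\,,\qquad d_u=2^k\,,\qquad b_u=F_j(5d_u)\,.
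\]
The stream carries the bits of flow $j$ with class $k$ as \emph{real} traffic. It also carries a copy of each bit of flow $j$ with a class below $k$, as \emph{shadow} traffic. Shadow traffic is queued and forwarded like real traffic, but it is only a count and occupies no transmission capacity.

By Lemma~\ref{lem:demand}, stream $u$ injects at most $F_j(d_u+4d_u)=b_u$ in any $d_u$ consecutive slots. We omit streams with $b_u=0$. For $u=(j,k)$ with $k<M$, let $u^+=(j,k+1)$. In each slot, the shadow traffic injected by $u^+$ equals the total traffic injected by $u$.

{\bf Slices:} A set $X$ of streams is \emph{sparse} if
\begin{itemize}
\item[(S1)] distinct streams $u,v\in X$ with $d_u=d_v$ have disjoint paths, and
\item[(S2)] for each $u\in X$, the streams $v\in X$ with $d_v<d_u$ and $I_v\cap I_u\ne\emptyset$ satisfy $\sum_v d_v\le4d_u$.
\end{itemize}
A \emph{slicing} of a set of streams is a collection of sparse subsets $X$, called \emph{slices}, with \emph{widths} $\lambda_X>0$ such that
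\[
\sum_{X\ni u}\lambda_X=b_u/d_u\qquad\text{for each stream }u\,.
\]
Stream $u$ sends the fraction $\theta_{u,X}=\lambda_Xd_u/b_u$ of its real traffic and of its shadow traffic through slice $X\ni u$. These fractions sum to one. The resulting \emph{substream} $(u,X)$ injects at most
\begin{equation}
\lambda_X\,d_u\,\lceil T/d_u\rceil\ \le\ \lambda_X(T+d_u)
\label{eq:inject}
\end{equation}
in any $T$ consecutive slots. Each substream has a FIFO queue at each of its links. Traffic that is injected in the same slot is put in an arbitrary order, which is kept along the path. A slice is \emph{present} at a link if one of its streams traverses the link.

{\bf Credits:} In slot $n$, a link can serve its backlog, the traffic injected at this link in slot $n$, and the continuing traffic that the preceding link serves in slot $n$. It applies the following rules.
\begin{enumerate}
\item Each slice $X$ that is present receives a credit of $15\lambda_X$.
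\item A slice spends its credit on its queues, giving priority to streams with smaller $d_u$.
\item Credit that is spent on shadow traffic of a stream $u^+$ is passed on, in the same slot, to the slices $X\ni u$, in the proportions $\theta_{u,X}$.
\item Unused credit expires at the end of the slot.
\end{enumerate}
To see that the rules are consistent, let $y=(y_X)$ be a vector of total credits. Rule~2 determines the traffic served with these credits, and Rules~1 and~3 then give a new vector $\Psi(y)$. The map $\Psi$ is continuous, monotone, and bounded. Its iterates from $y=0$ therefore converge to a fixed point, and the link uses this fixed point.

At the fixed point, $\sum_Xy_X$ equals $15\sum_X\lambda_X$ plus the shadow traffic served. Hence, the real traffic served by link $e$ in a slot is at most
\begin{equation}
15\sum_{X\text{ present at }e}\lambda_X\,.
\label{eq:rate}
\end{equation}
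The real traffic of each substream is transmitted at a constant rate during the slot. The inequalities between the departures at consecutive links hold at slot boundaries, and so they hold at all times. The scheduler is causal, and each link needs information only from its predecessor.

\section{Schedulability Condition of a Tandem}
\label{sec:sched}

\subsection{Preliminary Results}

We begin with the necessity of the cut condition.

\begin{lemma}\label{lem:necessary}
If the flows are schedulable, then \eqref{eq:cut} holds.
\end{lemma}
\begin{proof}
Given $\tau$, let $s_0=0$ and $s_e=\tau_1+\dots+\tau_e$. The arrivals
\[
A_j(t)=\min\bigl\{E_j(t-s_{l_j-1}),\,F_j(\tau(I_j))\bigr\}
\]
conform, since $E_j$ is subadditive. They satisfy $A_j(s_{l_j-1})=0$ and $A_j\conv S_j(s_{r_j})\ge F_j(\tau(I_j))$. In a schedule that satisfies all requests, we have
\[
F_j(\tau(I_j))\le D_{j,r_j}(s_{r_j})\le\sum_{e\in I_j}\bigl(D_{j,e}(s_e)-D_{j,e}(s_{e-1})\bigr)\,,
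\]
where the second step uses $D_{j,e}(s_{e-1})\le D_{j,e-1}(s_{e-1})$. When we sum over the flows, link $e$ contributes at most $c_e\tau_e$.
\end{proof}

The next lemma bounds the delay of a stream. Property (S2) lets a stream wait for one burst of each higher-priority stream that it meets. A stream $v$ may send many bursts, but the capacity used by all except a few of them is returned to its slices through the shadow traffic of $v^+$.

\begin{lemma}\label{lem:delay}
For any slicing and any arrivals, all traffic that stream $u$ injects up to slot $n$ has left its last link by the end of slot $n+d_u-1$.
\end{lemma}
\begin{proof}
We use induction on $d_u$. Fix a slice $X\ni u$ and write $d=d_u$, $\lambda=\lambda_X$, and $I_u=\{l,\dots,r\}$. Let
\[
Y=\{v\in X\mid d_v\le d,\ I_v\cap I_u\ne\emptyset\}\,.
\]
By (S1) and (S2), the streams $v\in Y\setminus\{u\}$ have $d_v<d$ and $\sum_vd_v\le4d$.

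Let $Q_v(m)$ be the traffic injected by substream $(v,X)$ up to slot $m$, with $Q_v(m)=0$ for $m\le0$. Let $Q_{v,e}(m)$ be its traffic served by link $e$ up to slot $m$. If $e$ is the first link of $v$, we set $Q_{v,e-1}=Q_v$.

Suppose that $Q_{u,r}(n+d-1)<Q_u(n)$. Let $n_r=n+d-1$. For $e=r,\dots,l$, let $n_{e-1}\le n_e$ be the last slot at whose end the queues of all substreams $(v,X)$, $v\in Y$, at link $e$ are empty. Such a slot exists, since nothing is injected before slot~1. We call the slots $n_{e-1}+1,\dots,n_e$ the \emph{window} of link $e$. The total length of the windows is $T=n_r-n_{l-1}$.

In each slot of a window, traffic from $Y$ is left over, so $X$ spends all its credit on $Y$. Let $C_v$ be the traffic of $(v,X)$ that is served in the windows. Let $G_v$ be the credit that $X$ receives in the windows from shadow traffic of $v^+$. Then
\begin{equation}
15\lambda T+\sum_{v\in Y:\,d_v\le d/4}G_v\ \le\ \sum_{v\in Y}C_v\,.
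\label{eq:balance}
\end{equation}
For $v\in Y$, let $I_v\cap I_u=\{f,\dots,g\}$. The queues are empty at the start of each window, so $Q_{v,e}(n_{e-1})=Q_{v,e-1}(n_{e-1})$. Therefore,
\begin{equation}
C_v=\sum_{e=f}^g\bigl(Q_{v,e}(n_e)-Q_{v,e}(n_{e-1})\bigr)=Q_{v,g}(n_g)-Q_{v,f-1}(n_{f-1})\,.
\label{eq:telescope}
\end{equation}

For $v=u$, this gives $0\le C_u<Q_u(n)-Q_u(n_{l-1})$. It follows that $n_{l-1}<n$, and thus $T\ge d$. By \eqref{eq:inject}, we also have $C_u<\lambda(T+d)$.

For $v\ne u$, the induction hypothesis and \eqref{eq:telescope} give
\begin{equation}
C_v\le Q_v(n_g)-Q_v(n_{f-1}-d_v)\,.
\label{eq:consume}
\end{equation}
If $d_v=d/2$, this is at most $\lambda(n_g-n_{f-1}+2d_v)$. By (S1), these streams have disjoint paths, so their terms $n_g-n_{f-1}$ sum to at most $T$.

Now let $d_v\le d/4$. Let $Z_e(m)$ be $\theta_{v,X}$ times the shadow traffic of $v^+$ that link $e$ serves up to slot $m$, in all slices together. We have $Z_e\ge Z_{e+1}$ along the path. Since $d_{v^+}=2d_v<d$, the induction hypothesis gives $Q_v(m-2d_v)\le Z_e(m)\le Q_v(m)$. Hence,
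\begin{align*}
G_v&=\sum_{e=f}^g\bigl(Z_e(n_e)-Z_e(n_{e-1})\bigr)\\
&\ge Z_g(n_g)-Z_f(n_{f-1})\\
&\ge Q_v(n_g-2d_v)-Q_v(n_{f-1})\,.
\end{align*}
Subtracting this from \eqref{eq:consume} leaves the injections in one run of $2d_v$ slots and in one run of $d_v$ slots. By \eqref{eq:inject}, $C_v-G_v\le3\lambda d_v$.

Inserting the three estimates into \eqref{eq:balance}, we obtain
\[
15\lambda T<\lambda(T+d)+\lambda T+3\lambda\sum_{v\in Y\setminus\{u\}}d_v\le2\lambda T+13\lambda d\,,
\]
which contradicts $T\ge d$. Thus $Q_{u,r}(n+d-1)\ge Q_u(n)$ in each slice $X\ni u$, and the claim follows from the FIFO order.
\end{proof}

It remains to find a slicing of small total width. The following lemma is proved in Sec.~\ref{sec:slices}.

\begin{lemma}\label{lem:slicing}
Let $\U$ be a finite set of streams and let $\sigma>0$. If
\begin{equation}
\sum_{u\in\U:\ \tau(I_u)\ge d_u}b_u\le\sigma|\tau|\,,\qquad\forall\tau\ge0\,,
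\label{eq:stream-cut}
\end{equation}
then $\U$ has a slicing with $\sum_X\lambda_X\le24960\,\sigma$.
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider fluid-flow traffic in a tandem as described in Sec.~\ref{sec:model}, and let $\kappa=3\cdot10^7$.
\begin{itemize}
\item[(a)] If the flows are schedulable at rates $c_e$, then the cut condition \eqref{eq:cut} holds.
\item[(b)] If \eqref{eq:cut} holds and the demands are regular, then the scheduler of Sec.~\ref{sec:scheduler} can be configured so that it uses a rate of at most $\kappa c_e$ at each link $e$ and ensures $D_{j,r_j}\ge A_j\conv F_j$ for all flows and all arrivals. In particular, each conforming flow receives its service curve $S_j$.
\end{itemize}
\end{theorem}

For $H=1$, condition \eqref{eq:cut} reduces to \eqref{eq:single}. Note that the guarantee to a flow in (b) does not depend on other flows conforming to their envelopes.

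\begin{proof}
Part (a) is Lemma~\ref{lem:necessary}. We prove (b) in three steps.

\emph{Unclassified traffic.} Taking a single nonzero $\tau_e$ in \eqref{eq:cut} gives $\sum_{j:e\in I_j}F_j(t)/t\le c_e$. By regularity, we can choose the unit of time so small, and then $M$ so large, that the rates
\[
\rho_j^0=\sup_{0<t\le4}\frac{F_j(t)}t\,,\qquad
\rho_j^\infty=\sup_{t\ge2^{M+2}}\frac{F_j(t)}t
\]
satisfy $\sum_{j:e\in I_j}\rho_j^0\le2c_e$ and $\sum_{j:e\in I_j}\rho_j^\infty\le2c_e$ for all $e$. We set $R_j=4\rho_j^0+\rho_j^\infty$. These reservations take at most $10c_e$ at link $e$.

Consider the bits of flow $j$ that arrive at or after $s$ and have a deadline before $t$. By Lemma~\ref{lem:demand}, those with slack at least $2^{M+2}$ amount to at most $\rho_j^\infty(t-s)$. Those with slack below $2$ amount to at most $\rho_j^0(t-s)$ if $t-s\le4$. If $t-s>4$, we divide their arrival times into intervals of length~2 and obtain the bound $\lceil(t-s)/2\rceil F_j(4)\le4\rho_j^0(t-s)$.

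Let $B_j(s)$ be the unclassified arrivals before $s$. We have shown that the unclassified bits with a deadline before $t$ amount to at most $\inf_{0\le s\le t}\{B_j(s)+R_j(t-s)\}$. This is the output of the FIFO server by time $t$.

\emph{Slicing.} For each flow $j$ and each $t\ge0$,
\[
\sum_{0\le k\le M:\ 2^k\le t}F_j(5\cdot2^k)\le\sum_{i\ge0}F_j(5\cdot2^{-i}t)\,.
\]
Applying \eqref{eq:cut} to the vectors $5\cdot2^{-i}\tau$ and summing over $i$ gives
\begin{equation}
\sum_{u:\ \tau(I_u)\ge d_u}b_u\le10\sum_ec_e\tau_e\,.
\label{eq:ten}
\end{equation}
For an integer $q$, let $\U_q$ be the set of streams with $2^q\le\min_{e\in I_u}c_e<2^{q+1}$. Call a link \emph{slow} if its rate is below $2^{q+1}$. Given $\tau$, we build a vector $\tau'$ that starts at zero. For each $e$, we add $\tau_e$ at the nearest slow link $e'\le e$ and at the nearest slow link $e''\ge e$, where these exist.

The path of a stream $u\in\U_q$ contains a slow link. So, if it contains $e$, it also contains $e'$ or $e''$. Thus $\tau'(I_u)\ge\tau(I_u)$, while $\sum_ec_e\tau'_e\le4\cdot2^q|\tau|$. By \eqref{eq:ten} for $\tau'$, the set $\U_q$ satisfies \eqref{eq:stream-cut} with $\sigma=40\cdot2^q$.

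We apply Lemma~\ref{lem:slicing} to each nonempty $\U_q$ and use all resulting slices. A slice of $\U_q$ can be present at link $e$ only if $2^q\le c_e$, and these values $2^q$ sum to at most $2c_e$. By \eqref{eq:rate}, the total rate used at link $e$ is at most
\[
15\cdot24960\cdot80\,c_e+10\,c_e<\kappa c_e\,.
\]

\emph{Deadlines.} A bit of class $k$ that arrives in $[n-1,n)$ has left the tandem by time $n+2^k$, by Lemma~\ref{lem:delay}. Its delay is at most $2^k+1\le2^{k+1}$, so it meets its deadline. Together with the first step, $D_{j,r_j}(t)$ is at least the amount of traffic with a deadline before $t$. By Lemma~\ref{lem:demand}, this amount is $A_j\conv F_j(t)$.
\end{proof}

The theorem also applies to networks that consist of several tandems. Schedules in such networks are defined as in Sec.~\ref{sec:model}, along the route of each flow.

\begin{corollary}\label{cor:networks}
Suppose that the links of a network are partitioned into numbered tandems. Let each route consist of at most $s$ segments, which lie in tandems with strictly increasing numbers. If flows with regular demands are schedulable at rates $c_e$, then a causal scheduler guarantees their service curves at rates $4\kappa(\lceil\log_2s\rceil+2)\,c_e$.
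\end{corollary}

In a two-dimensional mesh with dimension-order routing, we take each direction of each row and column as a tandem and get $s=2$. In a tree with $n$ nodes, we use the heavy-path decomposition \cite{ST}. Each heavy path, together with the edge above it, gives one tandem in each direction. We number first the upward tandems from the bottom, and then the downward tandems from the top. This gives $s=O(\log n)$ and a factor $O(\log\log n)$.

\begin{proof}
The arrivals to a segment are at most the arrivals to the network, and the departures from a segment are at least the departures from the network. The proof of Lemma~\ref{lem:necessary} therefore shows that the segments in each tandem satisfy \eqref{eq:cut} with the demands $F_j$. Let $N=\lceil\log_2s\rceil+1$ and
\[
\widehat F_j(t)=4\sum_{i=0}^N2^{-i}F_j(2^it)\,.
\]
These curves are regular and satisfy the cut condition at rates $4(N+1)c_e$. By Theorem~\ref{thm:main}(b), each tandem can guarantee $\widehat F_j$ at the stated rates, for arbitrary arrivals.

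Service curves in series are convolved. So it remains to show that $\sum_h\widehat F_j(t_h)\ge F_j(t)$ whenever at most $s$ non-negative numbers $t_h$ sum to $t>0$. The numbers $t_h\ge t/(2s)$ sum to at least $t/2$. For each of them there is an $i\in\{0,\dots,N\}$ with $t\le2^it_h\le2t$. Hence $\widehat F_j(t_h)\ge2(t_h/t)F_j(t)$, and the claim follows by summation.
\end{proof}

\subsection{Examples}
\label{sec:examples}

In the following examples, each flow sends a single burst of some size $b$ and has some delay bound $d$. Its demand is $0$ for $t\le d$ and $b$ for $t>d$.

{\bf Testing each link is not enough:} For each $k\le H$ and each set of $k$ consecutive links, take a flow with size $1/k$ and delay bound $k$. A link carries at most $k$ flows with bound $k$, so every link satisfies \eqref{eq:single} with $c=1$. Letting all $\tau_e$ decrease to $1$ in \eqref{eq:cut} shows that a common link rate must be at least $\frac1H\sum_{k=1}^H(H-k+1)/k>\ln H-1$.

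{\bf Per-hop service curves need too much:} Let flows $k=1,\dots,H$ traverse all links, with size $1$ and delay bound $k$. They are schedulable at rate $1$, with SCED at the first link and no queueing afterwards. Suppose instead that we assign per-hop curves $S_{k,e}\in\F_o$ with $S_{k,1}\conv\cdots\conv S_{k,H}\ge F_k$ and $\sum_kS_{k,e}(t)\le ct$. For $t>1$, the values $S_{k,e}(t)$ at any $k$ links sum to at least $F_k(kt)=1$. Averaging over all sets of $k$ links gives $\sum_eS_{k,e}(t)\ge H/k$. Therefore $c\ge\sum_{k=1}^H1/k>\ln H$.

{\bf Some speedup is necessary:} Take two links and four flows of size $1$. The first flow uses only link~1 and the second only link~2, both with delay bound $2$. The other two use both links, with bounds $1$ and $3$. If $i\ge1$ flows contribute to the left side of \eqref{eq:cut}, then $\tau_1+\tau_2>i$. So the cut condition holds at unit rates.

Let the bursts arrive at times $0,1,1,0$, respectively. We count the transmissions of link~1 in $[0,2]$ and of link~2 in $[1,3]$. The first two flows contribute one unit each, and the third contributes two. The fourth contributes at least one, since any part that link~1 has not sent by time $2$ must cross link~2 in $[2,3]$. Hence no scheduler can achieve Theorem~\ref{thm:main}(b) with $\kappa<5/4$.

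\section{Construction of the Slices}
\label{sec:slices}

We now prove Lemma~\ref{lem:slicing}. By linear programming duality, the task is to find one sparse set of large weight for any given prices of the streams.

We first consider prices $p_u\in\{1,2,4,\dots\}$. The \emph{weight} of a stream is $w_u=p_ud_u$, and $w(X)=\sum_{u\in X}w_u$. If $d_u=2^k$ and $p_u=2^m$, we say that $u$ has \emph{type} $x_u=(k,m)$. The types lie in a finite grid $\{0,\dots,K\}^2$, which we order componentwise. For $x=(k,m)$ we write $w_x=2^{k+m}$. Summing two geometric series gives
\begin{equation}
\sum_{x'\le x,\ x'\ne x}w_{x'}<3w_x\,.
\label{eq:geometric}
\end{equation}
An \emph{arc} of the grid increases one coordinate by one. A \emph{grid path} follows arcs from $(0,0)$ to $(K,K)$. A vector $z=(z_u)\ge0$ is \emph{admissible} if
\[
\sum_{u:\ e\in I_u,\ x_u\in\pi}z_u\le1\qquad\text{for each link $e$ and each grid path $\pi$}\,.
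\]
The next lemma is the only step that uses \eqref{eq:stream-cut}.

\begin{lemma}\label{lem:blocks}
Under \eqref{eq:stream-cut}, there is an admissible $z$ with $\sum_uw_uz_u\ge\frac1{312\sigma}\sum_up_ub_u$.
\end{lemma}
\begin{proof}
Let $V$ be the maximum of $\sum_uw_uz_u$ over admissible vectors. Multiplying an optimal dual solution by $26$, we obtain numbers $\mu(e,\pi)\ge0$ with total $26V$ such that
\begin{equation}
\sum_{e\in I_u}\ \sum_{\pi\ni x_u}\mu(e,\pi)\ge26\,w_u\,,\qquad\forall u\in\U\,.
\label{eq:cover}
\end{equation}
Let $\Phi_x(e)$ be the sum of $\mu(e',\pi)$ over all $e'\le e$ and all grid paths $\pi$ through $x$. Define $\Phi_a(e)$ in the same way for an arc $a$. Then $\Phi_x$ is the sum of $\Phi_a$ over the arcs into $x$, unless $x=(0,0)$. It is also the sum over the arcs out of $x$, unless $x=(K,K)$.

We turn $\mu$ into a collection of vectors $\tau$. A \emph{block} of type $(k,m)$ is an array with $2^m$ rows of $2^k$ cells each. A cell is either blank or labeled with a link. Two blocks of type $(k,m)$ can be joined side by side into a block of type $(k+1,m)$, or one above the other into a block of type $(k,m+1)$. Thus, each arc describes one way of joining. Joining never splits a row, and never merges two rows of the same block.

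We start with a stock of one blank block of each type, and perform rounds $e=1,\dots,H$. In round $e$, we first produce single cells with label $e$, until $\lfloor\Phi_{(0,0)}(e)\rfloor$ cells have been produced in all rounds together. We then visit the arcs $a=(x,x')$ in increasing order of $w_x$. For each arc, we join blocks from the stock until a total of $\lfloor\Phi_a(e)/w_{x'}\rfloor$ joins have been made along this arc. All new blocks enter the stock.

Let $P_x(e)$ and $U_x(e)$ be the numbers of blocks of type $x$ that are produced and used up, respectively, in the first $e$ rounds. Each type has at most two incoming and two outgoing arcs, and each join uses two blocks. Hence,
\[
\frac{\Phi_x(e)}{w_x}-2<P_x(e)\le\frac{\Phi_x(e)}{w_x}\,,\qquad
\frac{\Phi_x(e)}{w_x}-4<U_x(e)\le\frac{\Phi_x(e)}{w_x}\,,
\]
where the bounds on $U_x$ are for $x\ne(K,K)$. For such $x$, the stock $1+P_x(e)-U_x(e)$ is an integer between $0$ and $4$. Within a round, all blocks of a type are produced before any is used, so all joins can be carried out.

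Consider a stream $u$. By \eqref{eq:cover}, at least $24$ blocks of type $x_u$ are produced in the rounds $e\in I_u$. No two of them share a cell. Any of their cells that is not labeled with a link of $I_u$ was in stock just before these rounds, in a block of a smaller type. By \eqref{eq:geometric}, there are fewer than $12w_u$ such cells. So in one of the blocks, at least half of the $w_u$ cells have labels in $I_u$. At least a third of the $p_u$ rows of this block then have $d_u/4$ or more labels in $I_u$. Otherwise, the fraction of such cells would be below $\frac13+\frac23\cdot\frac14=\frac12$.

After the last round, we form one vector $\tau$ from each row of each block in stock, by setting $\tau_e$ to four times the number of cells with label $e$ in this row. For each stream $u$, at least $p_u/3$ of these vectors satisfy $\tau(I_u)\ge d_u$. The sum of $|\tau|$ over all these vectors is at most $4\cdot26V$. Summing \eqref{eq:stream-cut} over them gives $\frac13\sum_up_ub_u\le104\,\sigma V$.
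\end{proof}

Next we remove overlaps between streams of the same type.

\begin{lemma}\label{lem:disjoint}
For each admissible $z$ there is an admissible $z'$ with $\sum_uw_uz'_u\ge\frac14\sum_uw_uz_u$, such that streams of the same type with $z'_u>0$ have disjoint paths.
\end{lemma}
\begin{proof}
We treat each type separately, and all sums in this proof range over streams of this type. The \emph{load} of a vector $z$ at link $e$ is $\sum_{u:e\in I_u}z_u$. It suffices to keep a quarter of $\sum_uz_u$ without increasing any load.

Let $z^*\ge0$ maximize $\sum_uz^*_u$ subject to its loads being at most those of $z$. The dual program has variables $\eta_e\ge0$ and constraints $\eta(I_u)\ge1$. Interval matrices are totally unimodular \cite{Schrijver}, so the dual has an optimal solution with values in $\{0,1\}$. Let $e_1<e_2<\cdots$ be the links where it equals one. By complementary slackness, each stream with $z^*_u>0$ traverses exactly one $e_i$, and we put it in group $i$. Paths from groups $i$ and $i'\ge i+2$ are disjoint. We keep either the even or the odd groups, whichever have at least half of $\sum_uz^*_u$.

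Consider a remaining group $i$ with total $Z>0$, and the load due to this group alone. This load is non-decreasing up to $e_i$ and non-increasing afterwards. The streams of the group whose first link has load below $Z/2$ all traverse the last of these first links. So their total is below $Z/2$. By symmetry, the same holds for the streams whose last link has load below $Z/2$. Hence some stream $u$ of the group sees a load of at least $Z/2$ on its whole path. We set $z'_u=Z/2$ for one such stream in each remaining group, and $z'_u=0$ for all other streams.
\end{proof}

\begin{lemma}\label{lem:sparse}
For $z'$ as in Lemma~\ref{lem:disjoint}, there is a sparse set $X$ with $w(X)\ge\frac1{10}\sum_uw_uz'_u$.
\end{lemma}
\begin{proof}
We consider only streams with $z'_u>0$. Define a partial order by setting $v\prec u$ if $I_v\subseteq I_u$, $x_v\le x_u$, and $x_v\ne x_u$. The streams of a chain share a link, and their types lie on a grid path. By admissibility, $z'$ sums to at most one on each chain.

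Let $h_u$ be the largest sum of $z'$ on a chain with top element $u$. The intervals $(h_u-z'_u,h_u]$ lie in $(0,1]$, and they are disjoint for comparable streams. The streams whose intervals contain a uniformly chosen point of $(0,1]$ have expected weight $\sum_uw_uz'_u$. So there is a set $X_0$ without comparable pairs such that $w(X_0)\ge\sum_uw_uz'_u$.

We build $X_1\subseteq X_0$ greedily. We select a remaining stream $u$ of largest weight. We then discard all other remaining streams $v$ with $I_v\cap I_u\neq\emptyset$ that have $d_v=d_u$ or $p_v=p_u$, and repeat. A discarded stream $v$ has $x_v\le x_u$, and $x_v\ne x_u$ by Lemma~\ref{lem:disjoint}. Since $v\not\prec u$, its path is not contained in $I_u$, and so it contains the first or the last link of $I_u$. There are at most two such streams of each type. Their total weight is at most $2\cdot2\cdot(\frac12+\frac14+\cdots)w_u=4w_u$. Therefore $w(X_1)\ge w(X_0)/5$. Two streams of $X_1$ that share a link differ both in $d$ and in $p$. In particular, $X_1$ satisfies (S1).

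For $u\in X_1$, let $J_u=\{v\in X_1\mid I_v\subseteq I_u,\ d_v<d_u\}$. Each $v\in J_u$ has $p_v>p_u$, since $v\not\prec u$. For a fixed $v$, the streams $u$ with $v\in J_u$ share a link. Their prices are thus distinct powers of two below $p_v$, and sum to less than $p_v$. Call $u$ \emph{crowded} if $\sum_{v\in J_u}d_v>2d_u$. Then
\[
\sum_{u\text{ crowded}}p_ud_u\le\frac12\sum_{u\in X_1}\sum_{v\in J_u}p_ud_v\le\frac12\sum_{v\in X_1}p_vd_v=\frac12w(X_1)\,.
\]
Let $X$ consist of the streams of $X_1$ that are not crowded, so that $w(X)\ge w(X_0)/10$.

To verify (S2), fix $u\in X$. The streams in $J_u$ contribute at most $2d_u$. Every other stream counted in (S2) traverses the first or the last link of $I_u$. By (S1), each of these two links accounts for at most $d_u/2+d_u/4+\dots=d_u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slicing}]
For prices in $\{1,2,4,\dots\}$, Lemmas~\ref{lem:blocks}--\ref{lem:sparse} give a sparse set of weight at least $\sum_up_ub_u/(12480\,\sigma)$. For arbitrary prices $p_u\ge0$, we discard the streams with price zero, scale the other prices to be at least one, and round them down to powers of two. This yields a sparse set $X$ with
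\begin{equation}
\sum_{u\in X}p_ud_u\ge\frac1{24960\,\sigma}\sum_{u\in\U}p_ub_u\,.
\label{eq:heavy}
\end{equation}
Now minimize $\sum_X\lambda_X$ over widths $\lambda_X\ge0$ of sparse sets, subject to $d_u\sum_{X\ni u}\lambda_X\ge b_u$ for all $u$. This program is feasible, since singletons are sparse. Its dual maximizes $\sum_up_ub_u$ subject to $p\ge0$ and $\sum_{u\in X}p_ud_u\le1$ for all sparse $X$. By \eqref{eq:heavy}, the optimal value is at most $24960\,\sigma$. Finally, subsets of sparse sets are sparse. So we can make each constraint an equality by moving width from sets $X\ni u$ to $X\setminus\{u\}$.
\end{proof}

\section{Packetized Systems}
\label{sec:packet}

A store-and-forward tandem can follow the fluid-flow schedule of Theorem~\ref{thm:main}(b) with an additive delay at each hop. Let flow $j$ arrive in packets of size at most $\ell_j$, let the links have rates $\kappa c_e$, and define
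\[
\delta_e=\frac1{\kappa c_e}\sum_{j:\,e\in I_j}\ell_j\,,\qquad\Delta_e=\delta_1+\dots+\delta_{e-1}\,.
\]

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(b), a causal non-preemptive scheduler delivers the packets of each flow $j$ in order, and at most $\sum_{e\in I_j}\delta_e$ after the deadline \eqref{eq:deadline} of their last bit.
\end{corollary}
\begin{proof}
Choose the time origin so that nothing arrives before $\Delta_H$, and compute the fluid-flow schedule for the arrivals $A_j(t+\Delta_{l_j})$. The value $D_{j,e}(t)$ depends only on flows that enter at or before link $e$. It is therefore known at time $t+\Delta_e$.

Consider a packet of flow $j$ that ends at bit $L$, and let $t_e$ be the first time at which $D_{j,e}$ reaches $L$. Link $e$ makes the packet eligible at time $t_e+\Delta_e$, and transmits eligible packets in FIFO order. The traffic that becomes eligible in an interval of length $t$ is at most $\kappa c_e(t+\delta_e)$. Hence the packet is transmitted by time $t_e+\Delta_{e+1}$. At the first link, the packet has arrived when it becomes eligible. Since $t_e\le t_{e+1}$, the same holds at each later link.

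By Theorem~\ref{thm:main}(b) and the continuity of $D_{j,r_j}$, we have $t_{r_j}+\Delta_{l_j}\le\sup_{\nu<L}\Dl_j(\nu)$, where $\Dl_j$ refers to the unshifted arrivals. The packet leaves by time $t_{r_j}+\Delta_{r_j+1}$, which proves the claim.
\end{proof}

\section{Conclusions}

We extended the schedulability condition of SCED from one link to a tandem. For fluid-flow traffic with regular demands, the cut condition is necessary for every scheduler, and it is sufficient for a causal scheduler after a constant speedup. Thus, knowledge of future arrivals is worth at most a constant factor in the link rates, and the logarithmic loss of per-hop service curves can be avoided. The best constant lies between $5/4$ and $3\cdot10^7$, and we have not tried to optimize the upper bound. It remains open whether a constant factor can also be achieved for trees.

\end{document}
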